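# Minimax Optimal Byzantine Robust Nonconvex Optimization for Every Metric of Gradient Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex federated learning with $n$ workers, of which $b=\delta n$ are Byzantine. If all local gradients are within $\zeta$ of each other, the smallest gradient norm that can be guaranteed is $\Theta(\delta\zeta)$. We ask what happens when the server has a separate bound $D_{ij}$ for each pair of workers, and we propose an algorithm called Pair Screening that needs no information about the attack. For every metric $D$ and every $b<n/2$, its error on the attack-free objective is within a factor 14 of the minimax error, which we identify as a geometric functional of $D$. The algorithm also adapts to where the Byzantine workers are: its error is bounded by the cost of transporting them to honest workers. For randomly placed Byzantine workers, this makes it optimal on every metric up to a constant factor and an arbitrarily small increase of $\delta$. If the workers form a $k$-dimensional grid, the minimax error is $\Theta(\delta^{1+1/k}\zeta)$ under worst-case placement and $\Theta(\delta\zeta n^{-1/k})$ under random placement. In the second case the error floor vanishes as workers are added.

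## 1 Introduction

A federated server trains a model from gradients reported by its workers. A worker whose device is faulty or hijacked can report anything, and is called Byzantine. When local datasets differ, the server cannot always tell a lie from an unusual honest gradient, so some error remains however long it trains. We measure this error by the gradient norm. The papers below mostly state its square.

For mean gradient heterogeneity $\zeta_{\rm mean}$, the optimal error is of order $\sqrt{\delta/(1-2\delta)}\,\zeta_{\rm mean}$ (Karimireddy et al., 2022; Allouah et al., 2023). Murata et al. (2024) showed that a uniform bound $\zeta_{\max}$ gives the optimal error $\Theta(\delta\zeta_{\max})$. Their algorithm, Momentum Screening, attains it without knowing $\delta$.

Their screening test compares workers two at a time and uses the same radius for every pair. A server often knows more than this. Sensors at nearby sites, or clients with similar registered profiles, have closer gradients than an arbitrary pair. This suggests a question: *if every pair of workers has its own radius, what is the minimax error, and can screening attain it while remaining adaptive to the attack?*

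**Main Contributions.** We propose Pair Screening (PS), which has the following properties for the average of all $n$ local objectives.

- (Minimax optimality for every metric) Remove the worst set of $2b$ workers, and let $\Phi_D(2b)$ be the average distance from a worker to the nearest remaining one. Every algorithm has error at least $\Phi_D(2b)$. PS has error at most $14\Phi_D(2b)$, for all $b<n/2$ at once.
- (Adaptivity to the Byzantine set) For each particular Byzantine set, the error of PS is bounded by an optimal transport cost from that set to the honest workers.
- (Near optimality under random placement) If each worker is Byzantine with probability $\delta<1/2$, the error is governed by the distances to $s$-th nearest neighbors, discounted by $(2\sqrt{\delta(1-\delta)})^s$. We prove upper and lower bounds of this form for every metric.

A variant needs $D$ only up to scale, provided that $b$ is known. It also covers heterogeneity that is bounded in $p$-th moment (Section C).

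**Related Work.** The closest work is Murata et al. (2024), whose setting corresponds to a constant $D$. Later analyses give optimal oracle complexities and tight error bounds for methods built on generic robust aggregators (Shi et al., 2025; Ruan et al., 2026). These aggregators treat workers symmetrically, and no symmetric method improves on $\delta\zeta$ even when the workers lie on a line (Remark 3).

Redundancy is the established way to lower the floor. DRACO (Chen et al., 2018) and DETOX (Rajput et al., 2019) vote among workers that compute identical gradients, which is the case $D_{ij}=0$ within groups. Liu et al. (2021) characterize approximate resilience by a redundancy condition and attain it by exhaustive search. Known pairwise dissimilarities appear, without attackers, in personalized learning (Even et al., 2022). Zhao & Wan (2024) study Lipschitz regression on Euclidean domains with a bounded number of poisoned samples. To our knowledge, neither the minimax error for a general metric nor a transport bound for individual Byzantine sets was known.

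Several of our tools are borrowed. Repairing a Lipschitz function by deleting a matching or vertex cover of conflicting pairs is standard (Gottlieb et al., 2014; Lange et al., 2025). So is the role of nearest neighbors and distance functions in Lipschitz quadrature (Sukharev, 1979). Our worst-case bounds combine these two ideas. The transport bound adapts the recursion of Reingold & Tarjan (1981) for greedy matching, and it uses spare capacity in the spirit of Kalyanasundaram & Pruhs (2000). Here, however, the attackers decide which pairs conflict. This bound and the analysis of random placement are our main technical contributions.

## 2 Notation and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$ and $a_+=\max\{a,0\}$. A bar denotes an average over $[n]$. For a pseudometric $D$ on $[n]$, let $D(i,S)=\min_{j\in S}D_{ij}$.

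**Problem Settings.** Worker $i$ has a local objective $f_i:\mathbb R^d\to\mathbb R$. We seek a stationary point of
$$F=\frac1n\sum_{i=1}^nf_i,$$
the objective that would be minimized if there were no attack. An unknown set $\mathcal B$ of $b=\delta n$ workers is Byzantine, and $\mathcal G=\mathcal B^c$ is the honest set. Byzantine workers see all messages, may collude, and send arbitrary vectors.

Let $\hat x$ be the output after $T$ rounds. The *error at $\mathcal B$* of an algorithm is the supremum, over objectives in the class and over attacks, of $\limsup_{T\to\infty}\mathbb E\|\nabla F(\hat x)\|$.

Under *random placement with rate $\delta$*, the objectives are fixed first, and each worker then joins $\mathcal B$ independently with probability $\delta$. The expectation now includes $\mathcal B$. The Byzantine messages remain adversarial.

### 2.1 Assumptions

**Assumption 1.** Every $f_i$ is $L$-smooth.

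**Assumption 2.** $F$ attains its minimum. We write $\Delta=F(x^0)-\min F$.

**Assumption 3.** Given the history before round $t$, the stochastic gradient errors $g_i^t-\nabla f_i(x^{t-1})$, $i\in\mathcal G$, are independent and centered. Each has norm at least $s$ with probability at most $2e^{-s^2/(2\sigma^2)}$.

**Assumption 4.** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

**Assumption 5.** $\|\nabla f_i(x)-\nabla f_j(x)\|\le D_{ij}$ for all $i,j\in[n]$ and all $x$, where $D$ is a pseudometric known to the server.

Any table of pairwise bounds becomes a pseudometric after taking shortest paths. We assume $G\ge2\max_{ij}D_{ij}$. Assumption 4 is used only to bound the error on rare events.

**Definition 1.** $\mathcal C(D)$ is the class of objectives satisfying Assumptions 1–5.

**Remark 1 (The target).** Murata et al. (2024) minimize the honest average $f$. Setting $f_i=f$ for $i\in\mathcal B$ turns their problem into ours, with $F=f$ and $D_{ij}=2\zeta_{\max}$ for $i\ne j$. For other metrics the two targets differ in an essential way (Remark 3).

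Three quantities describe the error.

**Definition 2.** For $S\ne[n]$ and $s<n$, let
$$\phi(S)=\frac1n\sum_{i=1}^nD(i,S^c),\qquad \Phi_D(s)=\max_{|S|\le s}\phi(S).$$

**Definition 3.** For $\gamma\in(0,1]$, let
$$W_\gamma(\mathcal B)=\min\Big\{\frac1n\sum_{i\in\mathcal B,\,j\in\mathcal G}\pi_{ij}D_{ij}\ :\ \pi\ge0,\ \ \sum_{j}\pi_{ij}=1+\gamma\ \ \forall i\in\mathcal B,\ \ \sum_{i}\pi_{ij}\le1\ \ \forall j\in\mathcal G\Big\}.$$
If $(2+\gamma)b>n$, no such plan exists and $W_\gamma(\mathcal B)=\infty$.

This is the cost of outvoting each Byzantine worker by $1+\gamma$ honest votes when no vote may be used twice.

**Definition 4.** For $s<n$, let $r_i(s)$ be the distance from $i$ to its $s$-th nearest other worker, and let $\bar r(s)$ be its average over $i$. Put $\bar r(n)=G$, and
$$\Lambda_D(\rho)=\sum_{s=1}^n\rho^s\,\bar r(s),\qquad \rho(\delta)=2\sqrt{\delta(1-\delta)}.$$

## 3 Approach and Proposed Algorithm

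**Review of Momentum Screening.** The rule of Murata et al. (2024) keeps a worker whose momentum is within a radius $\tau$ of at least half of all momenta, and it averages the workers kept.

Replacing $\tau$ by $D_{ij}$ is not enough. Take $D_{ij}=\zeta|i-j|/n$, let all honest reports be $0$, and let all Byzantine reports be $\zeta/8$. Every report agrees with a majority, because most workers are far away. The aggregation error is $\delta\zeta/8$, whereas the minimax error turns out to be $\Theta(\delta^2\zeta)$.

**Our Approach: Pair Screening.** If two reports are too far apart, at least one is a lie, and we delete both. Each honest worker lost in this way costs the attacker a Byzantine worker. Deleted reports are replaced by the nearest surviving report.

We examine close pairs first, and we delete a pair only if it violates its bound by a factor of 3. A lie large enough to conflict with a distant honest worker then also conflicts with much closer ones, which are examined earlier. An attacker can therefore reach a distant honest worker only after its own neighborhood has been used up.

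**Concrete Procedures.** Algorithm 1 is momentum SGD with Algorithm 2 as its aggregation rule.

> **Algorithm 1: Pair Screening$(x^0,\eta,\alpha,\{\tau_t\})$**
>
> For $t=1,\dots,T$:
> 1. Each honest worker computes a stochastic gradient $g_i^t$ at $x^{t-1}$ and sends $m_i^t=(1-\alpha)m_i^{t-1}+\alpha g_i^t$, where $m_i^0=g_i^1$.
> 2. The server sets $m^t=\mathrm{PairScreen}(\{m_i^t\},\tau_t)$ and $x^t=x^{t-1}-\eta m^t$.
>
> Return $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$.

> **Algorithm 2: PairScreen$(\{m_i\},\tau)$**
> 1. Set $\hat{\mathcal G}=[n]$.
> 2. Scan the pairs $\{i,j\}$ in nondecreasing order of $D_{ij}$. If both are still in $\hat{\mathcal G}$ and $\|m_i-m_j\|>3(D_{ij}+\tau)$, delete both.
> 3. Let $\nu(i)=i$ for $i\in\hat{\mathcal G}$. For other $i$, let $\nu(i)$ be a nearest member of $\hat{\mathcal G}$.
> 4. Return $m=\frac1n\sum_im_{\nu(i)}$, or $0$ if $\hat{\mathcal G}$ is empty.

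The order is computed once. A round then takes $O(n^2d)$ time.

## 4 Convergence Analysis

The proofs are in Section A. For a failure probability $q$, we use
$$\eta\le\frac1{2L},\qquad\alpha=2\eta L,\qquad\tau_t=2\tilde\sigma\sqrt{(1-\alpha)^{t-1}+\alpha},\qquad\tilde\sigma=c\,\sigma\sqrt{\log\frac{2d(n+1)T}{q}},$$
where $c$ is the constant of Lemma 2. None of these depends on $\mathcal B$, $\delta$ or $\gamma$.

**Overview of Analysis.** Lemma 1 reduces optimization to a single aggregation. Proposition 1 bounds the aggregation error in terms of $b$, and Proposition 2 bounds it in terms of $\mathcal B$. Proposition 3 evaluates the second bound for a random set.

We call vectors $v_1,\dots,v_n$ *admissible* for reports $\{m_i\}$ and slack $\tau$ if $v_i=m_i$ for $i\in\mathcal G$, and $\|v_i-v_j\|\le D_{ij}+\tau$ for all $i,j$.

**Lemma 1 (Reduction to Aggregation).** *Suppose that the aggregation rule satisfies $\|m-\bar v\|\le\varepsilon+\kappa\tau$ whenever $v$ is admissible. Then on $\mathcal C(D)$, with probability at least $1-q$,*
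$$\frac1T\sum_{t=1}^T\|\nabla F(x^{t-1})\|^2\le4\varepsilon^2+\frac{2\Delta}{\eta T}+4\Big(2\kappa+\frac1{\sqrt n}\Big)^2\Big(\frac1{\alpha T}+\alpha\Big)\tilde\sigma^2.\tag{1}$$

**Proposition 1 (Worst-Case Bound).** *If $b<n/2$ and $v$ is admissible, Algorithm 2 satisfies*
$$\|m-\bar v\|\le7\Phi_D(2b)+14\delta\tau.$$

**Proposition 2 (Transport Bound).** *If $v$ is admissible, then for every $\gamma\in(0,1]$, Algorithm 2 satisfies*
$$\|m-\bar v\|\le504\,\gamma^{-2}\big(W_\gamma(\mathcal B)+2\delta\tau\big).$$

**Proposition 3 (Transport Cost of a Random Set).** *Let $0<\delta_0<1/2$ and $\rho(\delta_0)<\rho<1$. There are $\gamma\in(0,1]$ and $C$, depending only on $\delta_0$ and $\rho$, such that under random placement with any rate $\delta\le\delta_0$,*
$$\mathbb E\min\{G,W_\gamma(\mathcal B)\}\le C\delta\Lambda_D(\rho).$$

**Theorem 1.** *Let $b<n/2$. On $\mathcal C(D)$, with probability at least $1-q$, Algorithm 1 satisfies*
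$$\frac1T\sum_{t=1}^T\|\nabla F(x^{t-1})\|^2\le196\,\Phi_D(2b)^2+\frac{2\Delta}{\eta T}+O\Big(\Big(\frac1{\eta LT}+\eta L\Big)\Big(\delta^2+\frac1n\Big)\tilde\sigma^2\Big).$$
*With $\eta=1/(2L\sqrt T)$ and $q=1/T$, its error at $\mathcal B$ is at most*
$$\min\Big\{14\,\Phi_D(2b),\ \inf_{\gamma\in(0,1]}1008\,\gamma^{-2}W_\gamma(\mathcal B)\Big\}.$$

**Theorem 2.** *Let $\delta_0,\rho$ be as in Proposition 3. Under random placement with any rate $\delta\le\delta_0$, the same algorithm has error at most $C(\delta_0,\rho)\,\delta\Lambda_D(\rho)$.*

**Remark 2.** The vanishing terms in Theorem 1 have the same form as those of Murata et al. (2024). The error bound also applies, with a larger constant, to an objective built from honest data alone. Give the weight of each Byzantine worker to its nearest honest worker. This changes $\nabla F$ by at most $\phi(\mathcal B)\le\min\{\Phi_D(2b),W_\gamma(\mathcal B)\}$.

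## 5 Lower Bounds for $\mathcal C(D)$

The following bounds hold for $d=1$ and exact gradients, even if workers may transmit their entire objectives and the algorithm knows $\delta$. The proofs are in Section B.

**Theorem 3.** *Fix any algorithm.*

1. *For every $b<n/2$, its error at some set of at most $b$ workers is at least $\Phi_D(2b)$.*
2. *Let $\gamma\in(0,1]$ and $(2+\gamma)|\mathcal B|<n$. There is a set $\mathcal B'$, depending only on $D,\gamma,\mathcal B$, with $|\mathcal B'|\le(1+\gamma)|\mathcal B|$, such that the errors at $\mathcal B$ and $\mathcal B'$ sum to at least $W_\gamma(\mathcal B)$.*

**Theorem 4.** *Under random placement with rate $\delta\in(0,1/2)$, every algorithm has error at least*
$$\max_{s\in[n]}\ \frac{\sqrt\delta}{4s(s+1)}\,\rho(\delta)^s\,\bar r(s).$$

**Corollary 1.** *For every $n$ and $D$, PS has the following two properties.*

1. *For every $b<n/2$, its worst error over sets of at most $b$ workers is at most 14 times the minimax error.*
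2. *For all $0<\delta<\delta'<1/2$, its error under random placement with rate $\delta$ is at most $C(\delta,\delta')$ times the minimax error at rate $\delta'$.*

*Proof.* The first claim combines Theorems 1 and 3. For the second, choose $\rho(\delta)<\rho<\rho(\delta')$ and let $\mathcal E$ be the minimax error at rate $\delta'$. Theorem 4 bounds each $\bar r(s)$ in terms of $\mathcal E$, which gives
$$\Lambda_D(\rho)\le\frac{4\mathcal E}{\sqrt{\delta'}}\sum_{s\ge1}s(s+1)\Big(\frac{\rho}{\rho(\delta')}\Big)^s.$$
The series converges. Now apply Theorem 2 with $\delta_0=\delta$. ∎

**Remark 3 (What the improvement requires).** Take $D_{ij}=\zeta|i-j|/n$ and $G\ge3\zeta$. Let the gradients be a common function plus the offsets $\zeta i/n$.

First, the algorithm must use the workers' identities. If each $i\le b$ pretends to have offset $\zeta(n+i)/n$, the reports are a permutation of those of an unattacked instance with offsets $\zeta(b+i)/n$. The two means differ by $\delta\zeta$. Hence every permutation-invariant algorithm has worst-case error at least $\delta\zeta/2$.

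Second, the target cannot be the unweighted honest average. The honest averages for $\mathcal B=[b]$ and $\mathcal B=[n-b]^c$ differ by $\delta\zeta$. For that target, an error of $\delta\zeta/2$ is forced even if nobody lies.

## 6 Examples

Table 1 evaluates the bounds for $G=O(\zeta)$. The last column assumes that $\delta$ is bounded away from $1/2$.

| Metric | Worst-case placement | Random placement |
|---|---|---|
| $D_{ij}=\zeta$ for $i\ne j$ | $\Theta(\delta\zeta)$ | $\Theta(\delta\zeta)$ |
| Grid $[N]^k$, $D_{ij}=\zeta\lVert i-j\rVert_\infty/N$ | $\Theta_k(\delta^{1+1/k}\zeta)$ | $\Theta(\delta\zeta n^{-1/k})$ |
| Groups of $s<n$ identical workers, $\zeta$ apart | $\Theta(\zeta\frac sn\lfloor 2b/s\rfloor)$ | $\zeta\rho(\delta)^{(1+o(1))s}$ for fixed $\delta$, $s\to\infty$ |

Table 1: Minimax errors. PS attains every entry.

**Grids.** Here $n=N^k$. A ball of integer radius $r<N$ contains at least $(r+1)^k$ grid points. Thus $r_i(s)\le\zeta(s/n)^{1/k}$, and $\Phi_D(2b)\le\zeta(2\delta)^{1+1/k}$.

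For the reverse inequality, take $S=[a]^k$ with $a=\lfloor(2b)^{1/k}\rfloor$. At least $(a/2)^k$ of its points have distance at least $\zeta a/(2N)$ from $S^c$. The entry for random placement follows from Theorem 2 and from Theorem 4 with $s=1$, since $\bar r(1)=\zeta n^{-1/k}$.

**Arbitrary locations.** The upper bound $O(\delta\zeta n^{-1/k})$ does not need a grid. Place the workers anywhere in $[0,1]^k$ with the $\ell_\infty$ metric, and scale so that $\zeta=1$. Consider the open balls of radius $r_i(s)/2$ around them. No point lies in $s+1$ of these balls, since the center $i$ of the largest would then have $s$ other workers closer than $r_i(s)$. Comparing volumes inside the cube gives $\sum_i(r_i(s)/2)^k\le s$. Hence $\bar r(s)\le2(s/n)^{1/k}$ for $s<n$.

**Groups.** Only groups contained in $S$ contribute to $\phi(S)$, and $\bar r(s')=0$ for $s'<s$. The worst-case error is zero exactly when $s\ge2b+1$, which recovers the threshold of Chen et al. (2018).

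## 7 Limitations and Future Work

The server must know $D$, at least up to scale, and the attackers must not be able to alter it. The improvement concerns the attack-free objective or a reweighted honest objective, as Remark 3 shows it must. For random placement on a general metric, our bounds match only after increasing $\delta$ to some $\delta'>\delta$, and we do not know whether PS needs this slack. We do not claim that the vanishing terms in Theorem 1 are optimal, and we report no experiments.

## 8 Conclusion

The rate $\delta\zeta$ for uniform heterogeneity is the value of $\Phi_D(2b)$ on the metric in which no worker has a close neighbor. For every metric, $\Phi_D(2b)$ is the minimax error up to a universal constant. Deleting conflicting pairs in order of distance attains this error without knowledge of the attack, and it gives a smaller error when the Byzantine workers are scattered among similar honest workers.

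## A Convergence Analysis

**Lemma 2 (Jin et al., 2019).** *There is a universal $c$ with the following property. Let $X_1,\dots,X_N\in\mathbb R^d$ be martingale differences. Suppose that, given the past, $\mathbb P(\|X_i\|\ge s)\le2e^{-s^2/(2\sigma_i^2)}$ for all $s$, where the $\sigma_i$ are deterministic. Then with probability at least $1-q$,*
$$\Big\|\sum_iX_i\Big\|\le c\sqrt{\sum_i\sigma_i^2\,\log(2d/q)}.$$

### A.1 Proof of Lemma 1

An honest momentum equals $\sum_{s\le t}w_{ts}g_i^s$, where $w_{t1}=(1-\alpha)^{t-1}$ and $w_{ts}=\alpha(1-\alpha)^{t-s}$ for $s\ge2$. These weights sum to one, and $\sum_sw_{ts}^2\le(1-\alpha)^{t-1}+\alpha$.

Let $z_i^t=\sum_sw_{ts}(g_i^s-\nabla f_i(x^{s-1}))$ for $i\in\mathcal G$, and let $z_i^t=0$ for $i\in\mathcal B$. By Lemma 2 and a union bound, with probability at least $1-q$,
$$\|z_i^t\|\le\frac{\tau_t}2\quad\text{and}\quad\|\bar z^t\|\le\frac{\tau_t}{2\sqrt n}\qquad\text{for all }i\in[n],\ t\le T.$$
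On this event, the vectors $v_i^t=\sum_sw_{ts}\nabla f_i(x^{s-1})+z_i^t$ are admissible with slack $\tau_t$. Setting $y^t=\sum_sw_{ts}\nabla F(x^{s-1})$, we get
$$\|m^t-y^t\|\le\varepsilon+\Big(\kappa+\frac1{2\sqrt n}\Big)\tau_t.\tag{2}$$

Let $e^t=y^t-\nabla F(x^{t-1})$. Then $e^1=0$ and $e^{t+1}=(1-\alpha)(e^t+\nabla F(x^{t-1})-\nabla F(x^t))$. Since $\eta L=\alpha/2$, smoothness and convexity of the square give
$$\|e^{t+1}\|^2\le(1-\alpha)\|e^t\|^2+\frac\alpha4\|m^t\|^2.$$
Hence $\sum_{t\le T}\|e^t\|^2\le\frac14\sum_{t\le T}\|m^t\|^2$.

Smoothness and $\eta L\le1/2$ also give
$$F(x^t)\le F(x^{t-1})-\frac\eta2\|\nabla F(x^{t-1})\|^2-\frac\eta4\|m^t\|^2+\eta\|e^t\|^2+\eta\|m^t-y^t\|^2.$$
After summing over $t$, the terms in $\|m^t\|^2$ absorb those in $\|e^t\|^2$. Substituting (2) yields (1). ∎

### A.2 Proof of Proposition 1

Define the pseudometric $\tilde D_{ij}=D_{ij}+\tau$ for $i\ne j$, with $\tilde D_{ii}=0$. Let $H=\hat{\mathcal G}\cap\mathcal G$ be the set of honest survivors.

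Two honest workers are never deleted together, so at most $b$ honest workers are deleted. Thus $|H^c|\le2b<n$. Any two survivors satisfy $\|m_j-m_h\|\le3\tilde D_{jh}$, because both were present when their pair was scanned.

Put $u_i=\tilde D(i,H)$ and let $h\in H$ attain this distance. Since $\tilde D_{i\nu(i)}\le u_i$, we have $\tilde D_{\nu(i)h}\le2u_i$. Using $m_h=v_h$,
$$\|m_{\nu(i)}-v_i\|\le\|m_{\nu(i)}-m_h\|+\|v_h-v_i\|\le7u_i.$$
Therefore
$$\|m-\bar v\|\le\frac7n\sum_iu_i.\tag{3}$$
Finally, $\frac1n\sum_iu_i\le\phi(H^c)+2\delta\tau\le\Phi_D(2b)+2\delta\tau$. ∎

### A.3 Proof of Proposition 2

We may assume $W_\gamma(\mathcal B)<\infty$, so that $b<n/2$ and (3) holds. If worker $i$ was deleted together with $j$, we call $j$ its *partner* and put $\ell_i=\tilde D_{ij}$. For a survivor, put $\ell_i=\infty$.

**Lemma 3.** *If $i\in\mathcal B$ has an honest partner, then $\min\{\ell_i,\ell_h\}\le2\tilde D_{ih}$ for every $h\in\mathcal G$.*

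*Proof.* Let $j$ be the partner of $i$. Then
$$\|m_i-v_i\|\ge\|m_i-m_j\|-\|v_j-v_i\|>2\ell_i.$$
Suppose that $\min\{\ell_i,\ell_h\}>2\tilde D_{ih}$. It follows that $\|m_i-m_h\|\ge\|m_i-v_i\|-\tilde D_{ih}>3\tilde D_{ih}$. Moreover, $\{i,h\}$ was scanned before either worker was deleted. So the two were deleted together and $\ell_i=\tilde D_{ih}$, a contradiction. ∎

**Lemma 4.** *Let $i_0,h_0,i_1,h_1,\dots,i_N,h_N$ be a sequence, repetitions allowed, with $i_t\in\mathcal B$, $h_t\in\mathcal G$ and $h_N\in H$. Suppose that $i_t$ is the partner of $h_{t-1}$ for $1\le t\le N$. With $c_t=\tilde D_{i_th_t}$,*
$$u_{i_0}\le3\Big(\sum_{t=0}^N\sqrt{c_t}\Big)^2.$$

*Proof.* Put $\lambda_t=\ell_{h_{t-1}}$ for $1\le t\le N+1$. Then $\lambda_t=\ell_{i_t}$ for $t\le N$, and $\lambda_{N+1}=\infty$. For $1\le s<t\le N+1$, let
$$\Gamma(s,t)=\sum_{r=s}^{t-1}c_r+\sum_{r=s+1}^{t-1}\lambda_r$$
be the length of the walk from $i_s$ to $h_{t-1}$. Lemma 3 and the triangle inequality give
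$$\min\{\lambda_s,\lambda_t\}\le2\Gamma(s,t).\tag{4}$$

Call $(s,t)$ a *valley* if $\lambda_r\le\min\{\lambda_s,\lambda_t\}$ whenever $s<r<t$. We show by induction on $t-s$ that every valley satisfies
$$\sqrt{\Gamma(s,t)}\le\sum_{r=s}^{t-1}\sqrt{c_r}.\tag{5}$$
For $t=s+1$ this is an equality. Otherwise choose $r$ strictly between $s$ and $t$ with $\lambda_r$ largest. Both $(s,r)$ and $(r,t)$ are valleys. Applying (4) to each gives $\lambda_r\le2\sqrt{\Gamma(s,r)\Gamma(r,t)}$. Hence
$$\Gamma(s,t)=\Gamma(s,r)+\lambda_r+\Gamma(r,t)\le\big(\sqrt{\Gamma(s,r)}+\sqrt{\Gamma(r,t)}\big)^2,$$
which proves (5).

Now set $s_1=1$. While $s_j\le N$, let $s_{j+1}$ be the first later index with $\lambda_{s_{j+1}}\ge\lambda_{s_j}$. This sequence ends at $N+1$. Each $(s_j,s_{j+1})$ is a valley, and $\lambda_{s_j}\le2\Gamma(s_j,s_{j+1})$ by (4). The whole walk therefore has length at most $c_0+3\sum_j\Gamma(s_j,s_{j+1})$. It joins $i_0$ to $H$, so (5) gives the claim. ∎

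We apply Lemma 4 to a random walk. Let $K=1+\gamma$, let $\pi$ be an optimal plan for $W_\gamma(\mathcal B)$, and put
$$M=\sum_{i,h}\pi_{ih}\tilde D_{ih}\le n\big(W_\gamma(\mathcal B)+2\delta\tau\big).$$
From $i_t\in\mathcal B$, choose $h_t=h$ with probability $\pi_{i_th}/K$. Stop if $h_t\in H$. Otherwise move to the partner $i_{t+1}$ of $h_t$, which is Byzantine. Set $c_t=0$ after the walk has stopped.

Start one walk from every Byzantine worker, and let $\mu_t(i)$ be the expected number of walks with $i_t=i$. Then $\mu_0\equiv1$. A Byzantine worker can be entered only from its unique partner $h$, and $\sum_i\pi_{ih}\le1$. By induction, $\mu_t(i)\le K^{-t}$. Thus all walks stop almost surely, and
$$\sum_{i_0\in\mathcal B}\mathbb E_{i_0}c_t=\sum_{i,h}\mu_t(i)\frac{\pi_{ih}}K\tilde D_{ih}\le K^{-t-1}M.$$
Lemma 4 and Minkowski's inequality now give
$$\sum_{i\in\mathcal B}u_i\le3\Big(\sum_{t\ge0}\sqrt{K^{-t-1}M}\Big)^2=\frac{3M}{(\sqrt K-1)^2}\le\frac{18M}{\gamma^2},$$
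where we used $\sqrt{1+\gamma}-1\ge(\sqrt2-1)\gamma$.

It remains to treat a deleted honest worker $h$ with partner $i$. Lemma 3, applied to the member of $H$ nearest to $i$, gives $\ell_i\le2u_i$. So $u_h\le\ell_i+u_i\le3u_i$. Distinct honest workers have distinct partners, and therefore $\sum_{i\in[n]}u_i\le72M/\gamma^2$. The proposition follows from (3). ∎

### A.4 Proof of Proposition 3

Let $\mathrm{mst}(P)$ be the weight under $D$ of a minimum spanning tree of $P\subset[n]$. It is at least the diameter of $P$. Fix $\epsilon\in(0,1)$ and define
$$n_0=1,\qquad n_{l+1}=\lfloor(1+\epsilon)n_l\rfloor+1,\qquad s_l=\min\{n_{l+1}-1,\ n-1\}.$$
Then $(1+\epsilon)n_l<n_{l+1}\le2n_l$ and $s_l\le(1+\epsilon)n_l$.

**Lemma 5.** *There is a finite sequence of partitions $\mathcal P_0,\mathcal P_1,\dots$ of $[n]$, starting with singletons and ending with $\{[n]\}$, such that:*

1. *every cell of $\mathcal P_l$ has at least $n_l$ workers;*
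2. *every cell of $\mathcal P_{l+1}$ is a union of at most three cells of $\mathcal P_l$;*
3. *$V_l=\sum_{P\in\mathcal P_l}\mathrm{mst}(P)$ satisfies $V_{l+1}\le3^{l+1}n\,\bar r(s_l)$.*

*Proof.* Suppose that $\mathcal P_l\ne\{[n]\}$ has been built. Call a cell *small* if it has fewer than $n_{l+1}$ workers. Form a graph from a minimum spanning tree of every cell and a shortest edge leaving every small cell. For a small cell $P$ and any $i\in P$, that edge has length at most $r_i(|P|)\le r_i(s_l)$. So the graph has weight at most $V_l+n\bar r(s_l)$.

A component consisting of a single cell is not small, and we keep that cell. In any other component, traverse a spanning tree depth first and order the cells by first visit. Merge consecutive cells in groups of two or three. Each merged cell has at least $2n_l\ge n_{l+1}$ workers.

Joining the first-visited points of consecutive cells costs at most the total length of the traversals, which is at most twice the weight of the graph. Hence $V_{l+1}\le3V_l+2n\bar r(s_l)$. Since $V_0=0$ and $\bar r(s_l)$ is nondecreasing, property 3 follows. The construction ends because $n_l\to\infty$. ∎

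**A transport plan.** Give each Byzantine worker demand $1+\gamma$ and each honest worker capacity $1$. Put
$$\xi(P)=(1+\gamma)|P\cap\mathcal B|-|P\cap\mathcal G|.$$
Process the partitions from fine to coarse. Inside each cell, ship as much of the remaining demand as the remaining capacity allows. After $P$ has been processed, its unshipped demand is $\xi(P)_+$.

Let $P^+\in\mathcal P_{l+1}$ be the cell containing $P\in\mathcal P_l$. If $\xi([n])\le0$, all demand is shipped. So in every case
$$\min\{G,W_\gamma(\mathcal B)\}\le G\,\mathbf 1\{\xi([n])>0\}+\frac1n\sum_l\sum_{P\in\mathcal P_l}\xi(P)_+\,\mathrm{mst}(P^+),\tag{6}$$
where $l$ ranges over all levels but the last.

**Its expected cost.** Let $z=\sqrt{(1-\delta_0)/\delta_0}>1$ and $\rho_\gamma=\delta_0z^{1+\gamma}+(1-\delta_0)/z$. As $\gamma\to0$, we have $\rho_\gamma\to\rho(\delta_0)$. We can therefore choose $\epsilon,\gamma,\rho_1$ with
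$$\rho_\gamma<\rho_1<\rho^{1+\epsilon}.$$
Below, $C$ denotes constants that depend only on these choices and $\delta_0$.

For $i\in P$ and $\delta\le\delta_0$, Markov's inequality for $z^{\xi(P)}$ gives
$$\mathbb P(\xi(P)>0\mid i\in\mathcal B)\le z^2\rho_\gamma^{|P|-1}.$$
Both $\xi(P)_+$ and $\mathbf 1\{\xi(P)>0\}$ are at most $2|P\cap\mathcal B|\,\mathbf 1\{\xi(P)>0\}$. So each has expectation at most
$$2|P|\,\delta z^2\rho_\gamma^{|P|-1}\le C\delta\rho_1^{|P|}.$$
By Lemma 5, the right side of (6) has expectation at most
$$C\delta\Big(G\rho^n+\sum_l3^l\rho_1^{n_l}\,\bar r(s_l)\Big).$$
Since $n_l\ge(1+\epsilon)^l$ and $\rho_1<\rho^{1+\epsilon}$,
$$3^l\rho_1^{n_l}\le C2^{-l}\rho^{(1+\epsilon)n_l}\le C2^{-l}\rho^{s_l}.$$
Each of $G\rho^n$ and $\rho^{s_l}\bar r(s_l)$ is at most $\Lambda_D(\rho)$. Summing over $l$ completes the proof. ∎

### A.5 Proofs of Theorems 1 and 2

The first bound of Theorem 1 is Lemma 1 with Proposition 1. For the stated $\eta$ and $q$, the last two terms of (1) tend to zero, and the failure event adds at most $G/T$ to $\mathbb E\|\nabla F(\hat x)\|$. By Jensen's inequality, the error at $\mathcal B$ is at most $2\varepsilon$. Taking $\varepsilon$ from Propositions 1 and 2 proves Theorem 1.

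The error at any set is also at most $G$. It is thus at most $1008\gamma^{-2}\min\{G,W_\gamma(\mathcal B)\}$ for every $\mathcal B\subset[n]$. Averaging over $\mathcal B$ and applying Proposition 3 proves Theorem 2. ∎

## B Lower Bounds for $\mathcal C(D)$

Let $\psi:\mathbb R\to\mathbb R$ have derivative $\psi'(x)=\max\{-G/2,\min\{Lx,G/2\}\}$. Given offsets with $|\beta_i|\le G/2$ and $|\beta_i-\beta_j|\le D_{ij}$, set
$$f_i(x)=\psi(x)+\beta_ix.$$
Then $F'=\psi'+\bar\beta$, and $F$ is minimized at $-\bar\beta/L$. With exact gradients, these objectives belong to $\mathcal C(D)$. We say that a worker *acts as* $\beta$ if it follows the protocol with the objective $\psi(x)+\beta x$.

### B.1 Proof of Theorem 3

Let $\mathcal B_1,\mathcal B_2$ be disjoint sets with union $S\ne[n]$, and put $u_i=D(i,S^c)$. Let workers in $\mathcal B_1$ act as $-u_i$, workers in $\mathcal B_2$ as $u_i$, and all others as $0$.

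This behavior can arise from offsets $u$ with Byzantine set $\mathcal B_1$. It can also arise from offsets $-u$ with Byzantine set $\mathcal B_2$. The output has the same distribution in both cases, while the two derivatives $F'$ differ everywhere by $2\phi(S)$. So the errors at $\mathcal B_1$ and $\mathcal B_2$ sum to at least $2\phi(S)$.

For part 1, split a set attaining $\Phi_D(2b)$ into two sets of size at most $b$.

For part 2, take an optimal plan $\pi$ for $\mathcal B$, and let $\mathcal B'$ be the honest workers whose capacity is fully used. Then $|\mathcal B'|\le(1+\gamma)|\mathcal B|$, so $S=\mathcal B\cup\mathcal B'\ne[n]$. Every worker in $S^c$ has spare capacity. By optimality, $\pi_{ij}>0$ implies $D_{ij}\le D(i,S^c)$. Hence $W_\gamma(\mathcal B)\le(1+\gamma)\phi(S)\le2\phi(S)$. ∎

### B.2 Proof of Theorem 4

**Isolated blocks.** Fix $s<n$. Let $t_i$ be the least $t\ge0$ for which the component of $i$ in the graph with edges $\{j,k\}$, $D_{jk}\le t$, has more than $s$ workers. That component contains $s$ other workers within $s$ edges of $i$, so $t_i\ge r_i(s)/s$.

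Let $P_i$ be the component of $i$ in the graph with edges $D_{jk}<t_i$. It has at most $s$ workers. Every $j\in P_i$ has $t_j=t_i$, and hence $P_j=P_i$. These sets thus partition $[n]$ into blocks $P$. Each block has a common value $t_P$ and lies at distance at least $t_P$ from its complement.

For $s=n$, use the single block $[n]$ with $t_P=G$. In both cases,
$$\frac1n\sum_P|P|\,t_P\ge\frac{\bar r(s)}s.\tag{7}$$
For any signs $\chi_P$, the offsets $\beta_i=\chi_Pt_P/2$, $i\in P$, define objectives in $\mathcal C(D)$.

**Ambiguous attacks.** For $A\subset P$, put
$$p(A)=\delta^{|A|}(1-\delta)^{|P\setminus A|},\qquad Q(A)=\min\{p(A),p(P\setminus A)\},\qquad\omega_P=\sum_{A\subset P}Q(A)\le1.$$
There are at least $2^{|P|}/(|P|+1)$ subsets of size $\lceil|P|/2\rceil$. Keeping only their terms gives
$$\omega_P\ge\frac{\sqrt\delta\,\rho(\delta)^{|P|}}{|P|+1}\ge\frac{\sqrt\delta\,\rho(\delta)^s}{s+1}.\tag{8}$$

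Draw a uniform hidden sign $\chi$. Independently for each block, set $\chi_P=\chi$ with probability $1/(2-\omega_P)$, and set $\chi_P=-\chi$ otherwise. Then draw $\mathcal B$ independently of the signs.

If $\chi_P=\chi$, the attacker *flags* $P$ with probability $Q(\mathcal B\cap P)/p(\mathcal B\cap P)$, independently across blocks. Byzantine workers in flagged blocks act as $-\beta_i$. All other workers act as $\beta_i$.

Reveal to the server the flags and the sign with which each worker acts. Given $\chi$, the blocks are independent, and each has the following outcomes.

- It is unflagged with all signs $+$, with probability $(1-\omega_P)/(2-\omega_P)$.
- It is unflagged with all signs $-$, with the same probability.
- It is flagged and exactly the workers in $A$ have sign $+$, with probability $Q(A)/(2-\omega_P)$. This uses $Q(A)=Q(P\setminus A)$.

These probabilities do not depend on $\chi$. So $\chi$ is independent of the server's information and output.

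Every flagged block has true sign $\chi$. Hence $F'(\hat x)=Y+\chi Z$, where $Y$ and
$$Z=\frac1{2n}\sum_{P\text{ flagged}}|P|\,t_P$$
are determined by the server's information and output. It follows that
$$\mathbb E|F'(\hat x)|\ge\mathbb EZ\ge\frac1{4n}\sum_P\omega_P|P|\,t_P\ge\frac{\sqrt\delta\,\rho(\delta)^s\,\bar r(s)}{4s(s+1)},$$
by (7) and (8). There are finitely many choices of signs, so one fixed choice attains at least this average for infinitely many $T$. ∎

## C Screening without the Scale of $D$

Let $1<p\le\infty$ and $1/p+1/p'=1$. For $a\in\mathbb R^n$, write $\|a\|_p=(\frac1n\sum_i|a_i|^p)^{1/p}$. Following the definition of Sobolev spaces by Hajłasz (1996), replace Assumptions 4 and 5 by the requirement that, for every $x$, some $a(x)\ge0$ satisfies
$$\|\nabla f_i(x)-\nabla f_j(x)\|\le(a_i(x)+a_j(x))D_{ij}\quad\text{for all }i,j,\qquad\|a(x)\|_p\le A.\tag{9}$$
The server knows neither $A$ nor $p$. Define $\Phi_{D,p'}(s)=\max_{|S|\le s}\|D(\cdot,S^c)\|_{p'}$.

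> **Algorithm 3: Scale-Free PairScreen$(\{m_i\},\tau,J)$**
>
> Repeat $J$ times: delete the remaining pair with the largest *slope* $(\|m_i-m_j\|-\tau)_+/D_{ij}$. Here $0/0=0$, and a positive number divided by $0$ is $\infty$. Then perform steps 3 and 4 of Algorithm 2.

**Theorem 5.** *Let $1\le b\le J<n/2$. Under Assumptions 1–3 and (9), Algorithm 1 with Algorithm 3 satisfies (1) with probability at least $1-q$, where*
$$\varepsilon=\Big(1+5\Big(\frac{2J}{J-b+1}\Big)^{1/p}\Big)A\,\Phi_{D,p'}(2J),\qquad\kappa=\frac{6J}n.$$
*On this class, every algorithm has error at least $A\Phi_{D,p'}(2b)/p'$ at some set of at most $b$ workers.*

*Proof.* The vectors $v=v^t$ of Section A.1 satisfy $\|v_i-v_j\|\le(a_i+a_j)D_{ij}+\tau$, where $a=\sum_sw_{ts}a(x^{s-1})$ and $\|a\|_p\le A$. It suffices to show that $\|m-\bar v\|\le\varepsilon+\kappa\tau$.

Let $U$ be the union of $\mathcal B$ and the $J-b$ workers with the largest $a_i$. Then $|U|\le J$. Outside $U$ we have
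$$a_i\le\theta:=A\Big(\frac n{J-b+1}\Big)^{1/p},$$
so every pair with slope above $2\theta$ meets $U$.

Let $R$ be the set of all deleted workers, and let $R_1\subset R$ be those deleted at a slope above $2\theta$. Every pair outside $R_1$ has slope at most $2\theta$. If $R_1\ne R$, this follows from the greedy order. If $R_1=R$, the $J$ deleted pairs exhaust $U$.

Put $S=R_1\cup U$. Then $|S|\le2J$, $|R|=2J$ and $|R\cup S|\le3J$. For $i\notin R\cup S$ we have $m_{\nu(i)}=v_i$. For any other $i$, compare with its nearest worker $h\in S^c$. Both $h$ and $\nu(i)$ lie outside $R_1$, so
$$\|m_{\nu(i)}-v_i\|\le2\theta\big(D(i,R^c)+D(i,S^c)\big)+(a_i+\theta)D(i,S^c)+2\tau.$$
Averaging and applying Hölder's inequality gives
$$\|m-\bar v\|\le5\theta\,\Phi_D(2J)+A\Phi_{D,p'}(2J)+\frac{6J}n\tau.$$
Since $\Phi_D(2J)\le(2J/n)^{1/p}\Phi_{D,p'}(2J)$, the upper bound follows.

For the lower bound, let $u=D(\cdot,S^c)$ attain $\Phi_{D,p'}(2b)$, which we may assume is positive. Repeat Section B.1 with $\psi(x)=Lx^2/2$ and offsets $\pm\lambda u_i^{p'}$. By the mean value theorem, (9) holds with $a_i=\lambda p'u_i^{p'-1}$ for $\lambda=A/(p'\|u\|_{p'}^{p'-1})$. The mean offsets are $\pm A\|u\|_{p'}/p'$. ∎

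**Remark 4.** For $p=\infty$ and $J=b$, Theorem 5 is optimal up to a universal constant on every metric. On the $k$-dimensional grid with $b<n/4$, the single choice $J=2b$ gives the optimal order $A\zeta\delta^{1+1/k-1/p}$ for every fixed $p>1$, by the estimates of Section 6.

Finally, take $D_{ij}=1$ for $i\ne j$, use the embedding of Remark 1, and set $a_i=\|\nabla f_i-\nabla f\|$. For $J=\min\{2b,\lceil n/2\rceil-1\}$, we have $2J/(J-b+1)\le4/(1-2\delta)$. The cases $p=\infty$ and $p=2$ then give
$$\varepsilon=O\Big(\min\Big\{\delta\zeta_{\max},\ \sqrt{\tfrac{\delta}{1-2\delta}}\ \zeta_{\rm mean}\Big\}\Big)$$
for the honest average. At the price of knowing $b$, Algorithm 3 is therefore optimal for both heterogeneity classes at once, as requested in Section 7 of Murata et al. (2024).
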